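# Optimal Real-Time Tracking of Slowly Drifting Subgroups from a Warm Start in Federated Mutual Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated mutual transfer learning must keep track of which clients belong together while concepts drift. Existing guarantees require subgroups that can be recovered anew at every time step. We determine how well the structure can be *kept* when it is known only at the start. We consider $M$ clients in $K$ equally likely subgroups, with $K$ and $M/K$ large, dimension $q\gg\log K$, and fresh isotropic Gaussian noise. Clients redraw their subgroups independently, by renewal processes of rate $\rho$. Subgroup parameters are nearly orthogonal with squared norm about $s$, and otherwise change arbitrarily at every step.

We give a formula for the best asymptotic real-time accuracy, up to an additive $O(\rho^{1/3})$. A thresholding rule with cost $O(MKq)$ per step attains it for $e^{o(M/K)}$ steps. For slow memoryless drift and $q\gg(M/K)\log K$, tracking has a sharp threshold at $s^2=e\rho qK\log K/M$. In this regime, without the initial structure, low-degree polynomials need a separation that is larger by a power of $\min(K,M/K)$, up to logarithms.

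## 1. Introduction

In mutual transfer learning (Cheng et al., 2020; Xu et al., 2022), each of $M$ domains both supplies and receives knowledge. At time step $t$, client $i$ observes

$$
y_i^t=X_i^t\beta^t+Z_i^t\big(\alpha^t_{k_i^t}+u_i^t\big)+\varepsilon_i^t. \tag{1}
$$

Here $\beta^t$ is common to all clients, $\alpha_k^t\in\mathbb R^q$ is common to subgroup $k$, and $u_i^t$ is a private random effect. The partition into the subgroups $\mathcal S_k^t=\{i:k_i^t=k\}$ is the *learnability structure*.

Xu et al. (2024) moved this model to a federated setting with concept drift, and asked whether a server can continue to capture the structure over time. Their method, AdaGrP, starts each step from the previous estimate. Its guarantee does not benefit from this, because it assumes that the pairwise distances of each step already separate the subgroups. Two challenges arise when that assumption fails.

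**(1) Computational Barrier:** With many subgroups in high dimension, efficient clustering appears to need polynomially more separation than exhaustive search (Lesieur et al., 2016; Even et al., 2024; 2025).

**(2) Perishable Knowledge:** Old parameters may say nothing about new ones, and every initial label eventually expires. A server that only updates its previous answer may therefore fall behind one that can search over all histories.

In this paper, we show that slow drift which reaches clients at different times removes both difficulties. Clients who are already identified reveal the current parameters, and these identify later arrivals. A simple rule based on this idea matches what unlimited computation can achieve. Our contributions, under the assumptions of Section 2.1, are as follows:

- **An efficient tracker:** From the initial structure, **RosterTrack** attains asymptotic real-time accuracy at least $x^\star-4\rho^{1/3}$ for $e^{o(M/K)}$ steps. The number $x^\star$ is explicit for every law of the time between renewals (Theorem 4.1).
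- **A matching impossibility result:** After a bounded initial period, no algorithm can guarantee more than $x^\star+3\rho^{1/2}$, even if it is told all renewal times (Theorem 4.3).
- **A contrast with recovery from scratch:** At the same separation, in high dimension, low-degree polynomials fail if the initial structure is withheld or all clients renew together (Theorem 4.5 and Remark 4.6).
- **Sharp thresholds:** In the limit of slow drift, the optimal accuracy and the threshold for tracking are determined exactly (Corollary 6.1).

**Notations:** We write $m=M/K$, $\Lambda=\log K$, $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$. Norms are Euclidean. Time intervals consist of integers.

## 2. Background

### 2.1. Problem Formulation

Let the designs and $\beta^t$ be deterministic. Let $u_i^t\sim\mathcal N(0,\sigma_u^2I)$ and $\varepsilon_i^t\sim\mathcal N(0,\sigma_\varepsilon^2I)$ be independent across clients and steps, with known variances. The local least squares estimate of $\alpha^t_{k_i^t}$ is unbiased and Gaussian. Its covariance is $\sigma_u^2I+\sigma_\varepsilon^2(Z^\top\Pi Z)^{-1}$, where $\Pi$ projects off the columns of $X$.

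Suppose that local samples are large enough to make the second term uniformly $o(\sigma_u^2)$. Each client can then add noise to reach a common covariance $(1+o(1))\sigma_u^2I$. Rescaling gives the following model.

**Assumption 2.1** (Local estimates). The server receives $\theta_i^t=\alpha^t_{k_i^t}+\xi_i^t$. The $\xi_i^t$ are i.i.d. $\mathcal N(0,I_q)$, independent of the labels and parameters.

Conversely, the raw data in (1) can be simulated from the vectors $\alpha^t_{k_i^t}+u_i^t$. Theorem 4.3 therefore also covers methods that see all raw data.

**Assumption 2.2** (Staggered drift). For each client independently, a stationary renewal process cuts the time axis into intervals, called *spells*. The time $L$ between renewals has law $\nu$ on $\{1,2,\dots\}$ and finite mean $1/\rho$. Each spell receives an independent uniform label in $[K]$.

**Assumption 2.3** (Parameter drift). The path $(\alpha_k^t)$ is deterministic, and for some $\epsilon_M\to0$,

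$$
\big|\langle\alpha_k^t,\alpha_l^t\rangle-s\,\mathbf 1\{k=l\}\big|\le\epsilon_Ms\qquad\text{for all }t,k,l.
$$

No relation between parameters at different times is required.

**Condition 1** (Scaling). The law $\nu$ is fixed. As $M\to\infty$, we have $K\to\infty$, $m\to\infty$, $q/\Lambda\to\infty$, and

$$
\frac{ms}{q+ms}\to\gamma\in[0,1],\qquad \frac{ms^2}{2\rho\,(q+ms)\Lambda}\to\lambda\in(0,\infty). \tag{2}
$$

Thus $s\asymp\Lambda+\sqrt{q\Lambda/m}$. We have $\gamma=0$ when $q\gg m\Lambda$, and $\gamma<1$ when $q\gtrsim m\Lambda$.

A *tracker* receives $(\mathcal S_k^0)_{k\in[K]}$ and the data of steps $1,\dots,\tau$, and outputs labels $\hat k_i^\tau\in[K]$. Its real-time accuracy is

$$
\mathrm{Acc}_\tau=\mathbb E\max_\pi\frac1M\,\#\{i:\pi(\hat k_i^\tau)=k_i^\tau\},
$$

where $\pi$ ranges over permutations of $[K]$.

### 2.2. Learnability Structure Recovery from a Single Step

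The standardized domain distance of Xu et al. (2022; 2024) is here $\|\theta_i^t-\theta_j^t\|^2/2$. It follows $\chi^2_q$ within a subgroup, and a noncentral $\chi_q^2$ with parameter $(1+o(1))s$ across subgroups. When $s=o(\sqrt q)$, no threshold distinguishes these two laws. This is the case under Condition 1 whenever $\gamma<1$ and $m\gg\Lambda$.

Exhaustive $K$-means needs only $s\gtrsim\Lambda+\sqrt{q\Lambda/m}$. In high dimension, the conjectured limit of efficient methods is $s\approx\min(\sqrt q,\sqrt{qK/m})$, up to logarithms (Even et al., 2024; 2025). Condition 1 places us at the smaller of these two scales.

## 3. Methodology

### 3.1. Roster Tracking

For each subgroup $k$ and time $t$, RosterTrack keeps a *roster* $R_k^t$ of clients believed to belong to $\mathcal S_k^t$. A client may be on no roster. Given an integer $N$, the clients are split into $N$ folds by their index modulo $N$.

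**Algorithm 1** RosterTrack at time step $\tau\ge1$

*Initialization:* Set $R_k^0=\mathcal S_k^0$. Set $z_{ik}^0=+\infty$ if $i\in\mathcal S_k^0$, and $z_{ik}^0=0$ otherwise.

For each $k\in[K]$:

1. **Carry forward.** Set $R_k^\tau\leftarrow R_k^{\tau-1}$.
2. **Score.** For each client $i$ and each $t\ge1$ in $(\tau-4N,\tau]$, set $z_{ik}^t=\langle\theta_i^t,v\rangle$. Here $v$ is the unit vector along the sum of $\theta_j^t$ over those $j\in R_k^t$ outside the fold of $i$. Take $v=0$ if that sum is zero.
3. **Revise.** For each $t\ge1$ in $(\tau-N,\tau]$, replace $R_k^t$ by the set of clients $i$ for which some interval $J\subseteq[0,\tau]$, with $t\in J$ and $|J|\le3N$, satisfies
$$
\min_{t'\in J}z_{ik}^{t'}\ge\sqrt{\Lambda/N}\qquad\text{and}\qquad\sum_{t'\in J}(z_{ik}^{t'})^2\ge(2+1/N)\Lambda. \tag{3}
$$

*Output:* Give client $i$ the smallest label $k$ with $i\in R_k^\tau$ and $|R_k^\tau|\le3m$. If there is none, give it label 1.

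The second test in (3) rejects the many clients who did not belong to the subgroup recently. The first locates the times at which true members joined and left. Neither $s$ nor $\nu$ is an input.

### 3.2. The Accuracy Formula

Suppose that a fraction $x$ of a subgroup is known at some step. We show in Appendix A.3 that one further member then supplies about $\rho g(x)\Lambda$ nats of evidence for its label, where

$$
g(x)=\frac{\lambda x}{1-\gamma+\gamma x}\quad(x>0),\qquad g(0)=0,\qquad G(x)=\int_0^xg.
$$

Naming a label costs $\Lambda$ nats. Comparing total evidence with total cost for the spells of length at least $\ell$ leads to

$$
\Phi_b=\max_{\ell\in\{1,2,\dots,\infty\}}\Big\{G\big(\rho\,\mathbb E[L\mathbf 1\{L\ge\ell\}]\big)-b\,\mathbb P(L\ge\ell)\Big\},\qquad \boxed{x^\star=G^{-1}(\Phi_1).} \tag{4}
$$

The choice $\ell=\infty$ has value zero, so $x^\star\in[0,1]$. The price $b>0$ is used in the proofs.

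## 4. Theoretical Analysis

Section 4.1 gives the guarantee for RosterTrack, and Section 4.2 shows that it is optimal for slow drift. Section 4.3 examines the roles of the warm start and of staggering.

### 4.1. Tracking Ability

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and Condition 1 hold, and let $\log T=o(m)$. There is $N_0=N_0(\nu,\lambda,\gamma)$ such that, for every fixed $N\ge N_0$, RosterTrack satisfies*

$$
\liminf_{M\to\infty}\ \inf_{(\alpha_k^t)}\ \min_{1\le\tau\le T}\mathrm{Acc}_\tau\ \ge\ x^\star-4\rho^{1/3}.
$$

*The infimum is over all paths allowed by Assumption 2.3.*

*Remark 4.2.* The proof is in Appendices A.1 and A.2. Consider the set of spells that maximizes evidence minus cost. After one more time step, the new maximizer lies between the old one and its shift by one step. It therefore grows by mass at most $\rho$. Since the global optimum cannot jump, one round of local tests per step can follow it.

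### 4.2. Optimality among All Trackers

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 and Condition 1 hold, and let the $\alpha_k^t$ be i.i.d. $\mathcal N(0,(s/q)I_q)$, independent of the labels. For any times $\tau=\tau_M\ge1/(\lambda\rho^2)$, every tracker satisfies*

$$
\limsup_{M\to\infty}\mathrm{Acc}_\tau\le x^\star+3\sqrt\rho,
$$

*even if it is given all renewal times. The same bound holds for the worst-case accuracy over the paths in Assumption 2.3, provided that $\epsilon_M\gg\sqrt{\Lambda/q}$.*

*Remark 4.4.* The proof is in Appendix A.3. Together, the two theorems identify both the Bayes and the minimax accuracy up to $O(\rho^{1/3})$, with absolute constants. Unlimited computation gains nothing as $\rho\to0$.

### 4.3. Recovery without a Warm Start

Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms. Let $\chi=\mathbf 1\{k_1^T=k_2^T\}$. The constant estimate $1/K$ has mean squared error $1/K-1/K^2$.

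**Theorem 4.5.** *Let Assumption 2.1 hold with the Gaussian parameters of Theorem 4.3. Suppose that the label processes are independent across clients and that each $k_i^t$ is uniform. If*

$$
\zeta:=D^7\,T\,(s^2/q)\max(1,M/K^2)\le1/2,
$$

*then every polynomial $P$ of degree at most $D$ in $(\theta_i^t)_{i\le M,\,1\le t\le T}$ has $\mathbb E(P-\chi)^2\ge1/K-2/K^2$.*

*Remark 4.6.* The proof, in Appendix A.4, adapts the static argument of Even et al. (2025). Under Condition 1 with $\gamma<1$, we have $\zeta=O(D^7T\Lambda/\min(K,m))$.

For example, take $K=m=\sqrt M$ and $q=M$. RosterTrack works at $s\asymp M^{1/4}\sqrt{\log M}$. Without a warm start, polynomials of polylogarithmic degree are useless at this separation even after $M^{0.49}$ steps. Over polylogarithmically many steps they need $s\ge M^{1/2-o(1)}$.

Now suppose that all clients renew together every $1/\rho$ steps. Each period is independent of the initial structure and of earlier periods. The bound then applies with $T\le1/\rho$ *despite* a warm start.

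## 5. Related Work

**Mutual Transfer and Clustered Federated Learning** Cheng et al. (2020) introduced model (1) without drift, and Xu et al. (2022; 2024) recover its structure from standardized distances. Jothimurugesan et al. (2023) study drifts that are staggered across clients. These works do not identify the limits of tracking. Xu et al. (2024) aim at exact recovery and allow general geometry. We assume more structure and obtain optimal partial recovery at a separation where individual pairwise distances carry almost no information.

**Static and Dynamic Clustering** Lesieur et al. (2016) predicted the static phase diagram, and Banks et al. (2018) proved bounds on its information-theoretic threshold. Even et al. (2024; 2025) and Carpentier & Verzelen (2026) give low-degree evidence for the computational gap. Ghasemian et al. (2016) derived a detectability threshold for dynamic block models by the cavity method. Kaddouri & Ndaoud (2026) obtain sharp rates for a two-state Gaussian hidden Markov model. We know of no earlier result giving the optimal real-time accuracy for many subgroups with drifting parameters.

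**Spatial Coupling** The principle that a seed can spread through a chain of overlapping problems, down to the information-theoretic threshold, comes from coding theory (Kudekar et al., 2011). Close instances are diagonal layering (Foschini, 1996) and coupled sparse superposition codes (Rush et al., 2021). Barbier et al. (2018) use coupling as a proof device for matrix estimation. In those works the coupling is designed, while here the drift supplies it at unknown random times.

Our admission rule resembles the successive decoder of Joseph & Barron (2014). The converse is in the spirit of the Maxwell construction (Méasson et al., 2008) and uses the Jensen argument of Hou & Kramer (2013). The inclusions in Lemma A.1 follow the method of Topkis (1978).

## 6. Explicit Thresholds

**Corollary 6.1.** *In the setting of Theorem 4.3, let $\gamma=0$, $\tau\to\infty$ and $\log\tau=o(m)$. Let first $M\to\infty$ and then $\rho\to0$, with $\lambda$ fixed. The optimal accuracy has the following limits, which RosterTrack attains with $N\ge N_0$.*

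| Law of $L$ | Optimal real-time accuracy | Positive if and only if | Critical $s^2$ |
|---|---|---|---|
| Geometric | $\big(\sup_{v\ge0}\{(1+v)^2e^{-2v}-2e^{-v}/\lambda\}\big)^{1/2}$ | $\lambda>e/2$ | $e\rho qK\log K/M$ |
| Constant | $\sqrt{(1-2/\lambda)_+}$ | $\lambda>2$ | $4\rho qK\log K/M$ |

*Proof.* Here $G(x)=\lambda x^2/2$. For constant $L$, (4) gives $\Phi_1=(\lambda/2-1)_+$. For geometric $L$, put $v=\rho(\ell-1)$. Uniformly in $\ell$, we have $\mathbb P(L\ge\ell)=e^{-v}+o(1)$ and $\rho\,\mathbb E[L\mathbf 1\{L\ge\ell\}]=(1+v)e^{-v}+o(1)$. The supremum is positive exactly when $\lambda>\min_v2e^v/(1+v)^2=e/2$. Apply Theorems 4.1 and 4.3. □

Here "optimal" refers to the worst case over Assumption 2.3, with $\epsilon_M\gg\sqrt{\Lambda/q}$. The statement also holds for Gaussian parameters when $\log\tau=o(q)$, since they then satisfy that assumption up to time $\tau$ with high probability.

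The second row equals the static information-theoretic threshold of Lesieur et al. (2016) for one spell's worth of data. Here it is reached in polynomial time.

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

Barbier, J., Dia, M., Macris, N., Krzakala, F., and Zdeborová, L. Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537, 2018.

Carpentier, A. and Verzelen, N. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023, 2026.

Cheng, C.-W., Qiao, X., and Cheng, G. Mutual transfer learning for massive data. *ICML*, 2020.

Even, B., Giraud, C., and Verzelen, N. Computation-information gap in high-dimensional clustering. *COLT*, 2024.

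Even, B., Giraud, C., and Verzelen, N. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

Foschini, G. J. Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas. *Bell Labs Tech. J.*, 1996.

Ghasemian, A., Zhang, P., Clauset, A., Moore, C., and Peel, L. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.

Hou, J. and Kramer, G. Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*, 2013.

Joseph, A. and Barron, A. R. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.

Jothimurugesan, E., Hsieh, K., Wang, J., Joshi, G., and Gibbons, P. B. Federated learning under distributed concept drift. *AISTATS*, 2023.

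Kaddouri, I. and Ndaoud, M. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

Kudekar, S., Richardson, T., and Urbanke, R. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inf. Theory*, 2011.

Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C., and Zdeborová, L. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918, 2016.

Méasson, C., Montanari, A., and Urbanke, R. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.

Rush, C., Hsieh, K., and Venkataramanan, R. Capacity-achieving spatially coupled sparse superposition codes with AMP decoding. *IEEE Trans. Inf. Theory*, 2021.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

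Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

Xu, H., Wang, M., and Wang, B. A difference standardization method for mutual transfer learning. *ICML*, 2022.

Xu, H., Shen, D., Wang, M., and Wang, B. Adaptive group personalization for federated mutual transfer learning. *ICML*, 2024.

## A. Proof of Theorems

The function $g$ is nondecreasing and is continuous on $(0,\infty)$. The ratio $g(x)/x$ is nonincreasing, and $\lambda x\le g(x)\le\lambda$ on $[0,1]$. Hence $G$ is convex, and

$$
G(x')-G(x)\ge\lambda(x'-x)^2/2\qquad(0\le x\le x'\le1). \tag{5}
$$

### A.1. A Variational Problem on Intervals

A finite interval $I$ is a spell of a given client with probability $w(I)=\rho\,\nu(|I|)$. We consider only intervals with $w(I)>0$, and treat $w$ as a measure on them. The intervals containing a given time have mass 1. Those starting at a given time have mass $\rho$, as do those ending there.

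For a set $B$ of intervals, define

$$
x_B(t)=w(\{I\in B:t\in I\}),\qquad \Psi_n(I,B)=\rho\sum_{t\in I,\ t\le n}g(x_B(t)).
$$

Let $\mathcal P_u=\{I:\min I\le u\}$. Fix a price $b>0$, and for $u\le n$ put

$$
F_{u,n}(B)=\rho\sum_{t=u+1}^nG(x_B(t))-b\,w(B\setminus\mathcal P_u).
$$

We maximize this over $\mathcal P_u\subseteq B\subseteq\mathcal P_n$. Since $w(\mathcal P_n\setminus\mathcal P_u)<\infty$, the objective is continuous on a compact product space. Convexity of $G$ makes it supermodular:

$$
F(A\cup B)+F(A\cap B)\ge F(A)+F(B).
$$

Maximizers therefore exist and are closed under intersection. Let $B_{u,n}$ be the smallest one, and let $f(n)=F_{0,n}(B_{0,n})$. By stationarity, $B_{u+1,n+1}$ is the shift of $B_{u,n}$ by one step.

**Lemma A.1.**

*(a) $B_{u,n}\subseteq B_{u,n+1}\subseteq B_{u+1,n+1}$, and each inclusion adds mass at most $\rho$.*

*(b) $\Psi_n(I,B_{u,n})\ge b$ for $I\in B_{u,n}\setminus\mathcal P_u$, and $\Psi_n(I,B_{u,n})\le b$ for $I\in\mathcal P_n\setminus B_{u,n}$.*

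*(c) $n\rho\Phi_b\le f(n)\le n\rho\Phi_b+b$.*

*Proof.* (a) Let $A=B_{u,n}$, $B=B_{u,n+1}$ and $B'=B_{u+1,n+1}$. The difference $F_{u,n+1}-F_{u,n}$ is increasing in the set. Thus

$$
0\ge F_{u,n+1}(A\cup B)-F_{u,n+1}(B)\ge F_{u,n}(A\cup B)-F_{u,n}(B)\ge F_{u,n}(A)-F_{u,n}(A\cap B).
$$

Minimality of $A$ gives $A\subseteq B$.

On sets containing $\mathcal P_{u+1}$, the functions $F_{u,n+1}$ and $F_{u+1,n+1}$ differ by a constant. So $F_{u,n+1}(B\cup B')\le F_{u,n+1}(B')$. Supermodularity gives $F_{u,n+1}(B\cap B')\ge F_{u,n+1}(B)$, and hence $B\subseteq B'$.

Finally, $B'$ is the shift of $A$, so $w(B'\setminus\mathcal P_u)=\rho+w(A\setminus\mathcal P_u)$. The two inclusions together add mass exactly $\rho$.

(b) Removing or adding $I$ cannot increase the objective. Use $G(x)-G(x-h)\le hg(x)\le G(x+h)-G(x)$ with $h=w(I)$.

(c) For the lower bound, take $\mathcal P_0$ together with all intervals of $\mathcal P_n$ of length at least $\ell$.

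For the upper bound, fix $B$. Among the $l$ intervals of length $l$ that contain $t$, let $p_l(t)$ be the fraction in $B$. Then $x_B(t)=\rho\sum_lp_l(t)\,l\,\nu(l)$. Spread the mass of each interval evenly over its times. The intervals of $\mathcal P_0$ that meet $[1,n]$ have mass at most 1, so

$$
w(B\setminus\mathcal P_0)\ge\rho\sum_{t=1}^n\sum_lp_l(t)\nu(l)-1.
$$

It remains to show that $G(x)-b\sum_lp_l\nu(l)\le\Phi_b$ when $x=\rho\sum_lp_l\,l\,\nu(l)$. Replace $p_l$ by $p'_l=\mathbf 1\{\rho lg(x)\ge b\}$. By convexity, the expression increases by at least $\sum_l(p_l'-p_l)\nu(l)(\rho lg(x)-b)\ge0$. Its new value is one of those in (4). □

**Lemma A.2** (Self-supporting profile). *Suppose $\Phi_b>0$. Let $B^*=\bigcap_{u\le0}B_{u,0}$, and let $y_j=x_{B^*}(-j)$ for $j\ge0$. Then $G(y_0)\ge\Phi_b$, $\ 0\le y_{j+1}-y_j\le\rho$, and*

$$
\rho\sum_{j\ge0:\ -j\in I}g(y_j)\ge b\qquad\text{for every }I\in B^*. \tag{6}
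$$

*Proof.* By Lemma A.1(a), the sets $B_{u,0}$ decrease as $u\to-\infty$, so $x_{B_{u,0}}(-j)\to y_j$. Also,

$$
x_{B_{u,0}}(-j)=x_{B_{u-1,-1}}(-j-1)\le x_{B_{u-1,0}}(-j-1),
$$

so $y_j\le y_{j+1}$. An interval containing $-j-1$ but not $-j$ ends at $-j-1$, so $y_{j+1}-y_j\le\rho$.

Using $B_{0,n}\cap\mathcal P_{n-1}$ as a candidate at horizon $n-1$ gives

$$
f(n)-f(n-1)\le\rho\,G\big(x_{B_{0,n}}(n)\big).
$$

The right side tends to $\rho G(y_0)$. Averaging over $n$ and using Lemma A.1(c) gives $G(y_0)\ge\Phi_b$.

In particular, all $y_j$ are positive. We obtain (6) by letting $u\to-\infty$ in Lemma A.1(b). □

### A.2. Proof of Theorem 4.1

**Step 1: Constants.** Put $\kappa=\rho^{1/3}$. We may assume $x^\star>4\kappa$, so $\kappa<1/4$. Take $b=1+2\kappa^2$.

The maximizer in $\Phi_1$ has $\mathbb P(L\ge\ell)\le G(1)\le\lambda$. Hence $\Phi_b\ge\Phi_1-2\kappa^2\lambda$, which is positive by (5). Lemma A.2 and (5) give $y_0\ge x^\star-2\kappa>2\kappa$. Therefore

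$$
b(1-\rho/y_0)^2\ge(1+2\kappa^2)(1-\kappa^2)>1.
$$

Choose $\delta\in(0,\kappa]$ such that $\rho'=\rho+3\delta$ satisfies $\rho'<y_0$ and $b(1-\rho'/y_0)^2>1$. Define $\mu_j>0$ by

$$
\mu_j^2=2\rho\,g(y_j)(1-\rho'/y_0)^2.
$$

Choose $N_0$ such that every $N\ge N_0$ satisfies

$$
2/N\le\min(\delta,\mu_0^2),\qquad b(1-\rho'/y_0)^2\ge1+1/N,\qquad\sup_jy_j-y_{N-1}\le\rho. \tag{7}
$$

Fix such an $N$. We take $\eta\in(0,\delta/2]$ sufficiently small, and then $M$ sufficiently large. The constant $C$ and the constants in $O(\cdot)$ depend on neither $\eta$ nor $M$.

Fix $k$, and write $\mathcal S^t=\mathcal S_k^t$ and $R^t=R_k^t$. We prove by induction that, at the end of step $\tau$,

$$
|R^t\cap\mathcal S^t|\ge(y_{\min(\tau-t,N-1)}-\delta)m,\qquad|R^t\setminus\mathcal S^t|\le\eta m\qquad(0\le t\le\tau). \tag{8}
$$

Each induction step holds outside an event of probability $e^{-cm}$, with $c>0$ independent of $M,k,\tau$ and the parameter path. These events do not refer to the state of the algorithm, so reusing data causes no conditioning problem. We repeatedly use

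$$
\mathbb P(\mathrm{Bin}(n,p)\ge v)\le(enp/v)^v. \tag{9}
$$

**Step 2: Typical labels.** Let $V=(\tau-4N,\tau]\cap[0,\infty)$, $V_+=V\setminus\{0\}$, and $U=\bigcup_{t\in V}\mathcal S^t$. Except with probability $e^{-cm}$, the following hold for all $t\in V$:

- **(L1)** Each fold contains at most $2m/N$ members of $\mathcal S^t$. Also $|\mathcal S^0|\ge(1-\eta)m$ and $|\mathcal S^{\tau-1}\setminus\mathcal S^\tau|\le(\rho+\eta)m$.
- **(L2)** At least $(y_{\tau-t}-\eta)m$ members of $\mathcal S^t$ are, at time $t$, in a spell belonging to the shifted set $B^*+\tau$.
- **(L3)** $|U\cap\mathcal S_l^t|\le\eta m$ for every $l\ne k$.

All these counts are binomial. Chernoff bounds give (L1) and (L2). In (L3) the success probability is at most $4N/K^2$, so (9) bounds the total failure probability by $4NK(4eN/(\eta K))^{\eta m}$.

Condition on labels with these properties. Then $|U|\le8Nm$, and (8) holds for $t=0$. This also starts the induction.

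For $t\in V_+$, call a set $R$ of clients *$t$-admissible* if

$$
x:=\frac{|R\cap\mathcal S^t|}m\ge y_{\tau-t}-\rho',\qquad x':=\frac{|R\setminus\mathcal S^t|}m\le\rho',\qquad|R\setminus U|\le\eta m.
$$

In that case $|R|\le3m$, and $R\cap U$ is also $t$-admissible.

Suppose (8) holds at step $\tau-1$. Then every set summed in the scoring stage of step $\tau$ is admissible. Indeed, removing a fold loses at most $\delta m$ members. For $t<\tau$, Lemma A.2 and (7) give $y_{\min(\tau-1-t,N-1)}\ge y_{\tau-t}-\rho$. For $t=\tau$, at most $(\rho+\eta)m$ members of the copied roster have left.

The number of sets with $|R\setminus U|\le\eta m$ is at most

$$
2^{8Nm}(eK/\eta)^{\eta m}\le K^{2\eta m}. \tag{10}
$$

**Step 3: Roster directions.** For a given $t$, write $\theta_R=\sum_{j\in R}\theta_j^t=\alpha_R+\xi_R$, splitting signal from noise. Let $v_t(R)=\theta_R/\|\theta_R\|$. We claim that, except with probability $e^{-m}$, every $t\in V_+$ and $t$-admissible $R$ satisfy

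$$
\begin{gathered}
\langle\alpha_k^t,v_t(R)\rangle\ge(\mu_{\tau-t}-C\sqrt\eta)\sqrt\Lambda,\qquad\max_{l\ne k}|\langle\alpha_l^t,v_t(R)\rangle|\le C\sqrt{\eta\Lambda},\\
\|v_t(R)-v_t(R\cap U)\|\le C\sqrt\eta.
\end{gathered} \tag{11}
$$

Let $h=3\sqrt{\eta m\Lambda}$. By Gaussian concentration and a union bound, for all $t\in V_+$, all sets counted in (10), and all $d\in\{\alpha_1^t,\dots,\alpha_K^t,\alpha_R\}$,

$$
|\langle\xi_R,d\rangle|\le\sqrt{|R|}\,h\|d\|,\qquad\big|\|\xi_R\|-\sqrt{|R|q}\big|\le\sqrt{|R|}\,(h+1).
$$

The failure probability is at most $8N(K+2)K^{-2.5\eta m}\le e^{-m}$.

Put $H=m(q+ms)$. By (2), $\Lambda=O(s)$, so $mh^2=O(\eta m^2s)=O(\eta H)$. By (L3), an admissible set contains at most $2\eta m$ members of each other subgroup. Assumption 2.3 then gives $\|\alpha_R\|^2=m^2s(x^2+O(\eta))$. It follows that

$$
\begin{aligned}
\|\theta_R\|^2&=H\big(\gamma x^2+(1-\gamma)(x+x')+O(\sqrt\eta)\big),&\|\theta_{R\setminus U}\|&=O(\sqrt{\eta H}),\\
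\langle\alpha_k^t,\theta_R\rangle&=ms\big(x+O(\sqrt\eta)\big),&\langle\alpha_l^t,\theta_R\rangle&=O(\sqrt\eta\,ms)\quad(l\ne k).
\end{aligned}
$$

Now $x\ge y_0-\rho'>0$ and $m^2s^2/H=(2\rho\lambda+o(1))\Lambda$. This proves the last two bounds in (11). The first follows from

$$
\frac{\lambda x^2}{\gamma x^2+(1-\gamma)(x+x')}\ge g(x)\frac x{x+x'}\ge g(y)\Big(1-\frac{\rho'}y\Big)^2,\qquad y=y_{\tau-t}\ge y_0.
$$

**Step 4: Few clients have unusual noise.** Let $\eta'=\eta/(12N^2)$. Fix a fold, and condition on the data outside it. For sets disjoint from the fold, the directions are now fixed. The noise vectors inside the fold remain independent standard Gaussians.

We claim that, except with probability $e^{-m}$, each of the following properties holds for fewer than $\eta'm$ clients of the fold. The claim is simultaneous over all admissible sets disjoint from the fold.

**(E1)** *For given $t$ and $R$ satisfying the last bound of (11):* $|\langle\xi_i^t,v_t(R)-v_t(R\cap U)\rangle|>\eta^{1/4}\sqrt\Lambda$.

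This has probability at most $2K^{-1/(2C^2\sqrt\eta)}$ per client. For small $\eta$, (9) bounds the failure probability by

$$
\big(2eK^{1-1/(2C^2\sqrt\eta)}/\eta'\big)^{\eta'm}\le K^{-3\eta m}.
$$

This allows a union bound over (10).

**(E2)** *For given $t$ and $R\subseteq U$:* $i\in U$ and $|\langle\xi_i^t,v_t(R)\rangle|>\eta^{1/4}\sqrt\Lambda$.

The failure probability is at most $(16eNK^{-\sqrt\eta/2}/\eta')^{\eta'm}$. There are at most $2^{8Nm}$ sets for each $t$, and $K\to\infty$.

**(E3)** *For given sets $R_t\subseteq U$, $t\in V_+$:* $\sum_{t\in V_+}\langle\xi_i^t,v_t(R_t)\rangle^2>(2+\frac1{2N})\Lambda$.

The sum is $\chi^2$ with at most $4N$ degrees of freedom. The probability per client is thus at most $K^{-1-1/(5N)}$. The failure probability is at most $(eK^{-1/(5N)}/\eta')^{\eta'm}$, and there are at most $2^{32N^2m}$ choices of sets.

This proves the claim. Apply (E1) to the sets actually used by the algorithm, and (E2) and (E3) to their intersections with $U$. Over all folds and times, at most $9N^2\eta'm\le\eta m$ clients have one of the three properties. Call them *exceptional*.

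**Step 5: Closing the induction.** Let $\epsilon=2\eta^{1/4}+C\sqrt\eta$, which we can make as small as we like. Consider a revised time $t$ and a client $i$ that is not exceptional. Every interval $J$ allowed in (3) lies in $V$.

*If $i\notin U$,* its scores over $V$ have Euclidean norm at most

$$
\Big(\sqrt{2+1/(2N)}+2\sqrt N\epsilon\Big)\sqrt\Lambda<\sqrt{(2+1/N)\Lambda}.
$$

So $i$ is rejected.

*If $i\in U\setminus\mathcal S^t$,* then $z_{ik}^t\le\epsilon\sqrt\Lambda<\sqrt{\Lambda/N}$. So $i$ is rejected.

*If $i\in\mathcal S^t$ and its spell $I$ at time $t$ lies in $B^*+\tau$,* then

$$
z_{ik}^{t'}\ge(\mu_{\tau-t'}-\epsilon)\sqrt\Lambda\ge\sqrt{\Lambda/N}\qquad(t'\in I\cap V_+).
$$

Also $z^0_{ik}=\infty$ if $0\in I$. Let $I'=I\cap[0,\tau]$. If $|I'|>3N$, any subinterval of length $3N$ containing $t$ passes (3). Otherwise take $J=I'$. If $0\in J$, it passes. If $0\notin J$, then (6) and (7) give $\sum_{t'\in J}\mu_{\tau-t'}^2\ge2+2/N$, so it passes for small $\epsilon$. In all cases $i$ is accepted.

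By (L2), each revised roster has at least $(y_{\tau-t}-2\eta)m$ true members and at most $\eta m$ false ones. For the rosters with $1\le t\le\tau-N$, the requirement in (8) has not changed. Thus (8) holds at step $\tau$.

**Step 6: Accuracy.** Call $k$ *bad* if (8) fails for it at step $\tau$. This has probability at most $Te^{-cm}=o(1)$. A good roster has size at most $3m$. A true member of a good roster is mislabelled only if it is a false member of another roster of size at most $3m$. Each good roster causes at most $\eta m$ such errors, and each bad one at most $3m$. Hence

$$
\mathrm{Acc}_\tau\ge y_0-\delta-\eta-4Te^{-cm}\ge x^\star-4\kappa-o(1).\qquad\square
$$

### A.3. Proof of Theorem 4.3

**Step 1: Reduction to a bounded horizon.** Let $\mathcal F_t$ consist of all renewal times, the labels up to time 0, and the data of steps $1,\dots,t$. Let $A_t$ be the best accuracy at time $t$ given $\mathcal F_t$.

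Revealing the labels at time 1 can only help. It also makes the data of step 1 independent of later labels and data. By stationarity, $A_{t+1}\le A_t$. It therefore suffices to bound $A_n$ for the fixed number $n=\lceil1/(\lambda\rho^2)\rceil$.

Put $a=s/q$, which tends to zero by Condition 1. Let $Q$ be the law under which all $\theta_i^t$ are i.i.d. $\mathcal N(0,(1+a)I)$; we use the same symbol for its marginals. We bound

$$
\mathcal D=\mathbb E\,\mathrm{KL}\big(P_{\theta^1,\dots,\theta^n\mid\mathcal F_0}\,\|\,Q\big)
$$

from both sides.

**Step 2: One subgroup at one step.** The joint law of $j$ members of a subgroup has divergence

$$
\Gamma(j)=\tfrac q2\big[j\log(1+a)-\log(1+ja)\big]
$$

from $Q$. Its increment is

$$
\iota(j)=\Gamma(j+1)-\Gamma(j)=-\tfrac q2\log(1-c_j^2),\qquad c_j^2=\frac{ja^2}{(1+a)(1+ja)}\le a.
$$

Consider the log ratio of the predictive density of member $j+1$, given the first $j$, to its marginal density. This is a sum of $q$ independent information densities of bivariate normals with correlation $c_j$. Its mean is $\iota(j)$, and its variance is $qc_j^2\le2\iota(j)$.

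Uniformly in $j$, we have $\iota(j)=(1+o(1))\,js^2/(2(q+js))$. Interpolate $\Gamma$ linearly, so that it is convex and nondecreasing. By (2),

$$
\iota(j)=\rho\Lambda\,(g(x)+o(1))\ \text{ if }j/m\to x>0,\qquad\Gamma(xm)=\rho m\Lambda\,(G(x)+o(1)), \tag{12}
$$

the latter uniformly for $x\in[0,2]$. Also $\iota(j)\le C\Lambda\max(1,j/m)$ for all $j$.

**Step 3: Accuracy forces divergence.** Take an optimal estimate $\hat k$ at time $t<n$, with its best permutation $\pi$. Let

$$
W=\{i:\pi(\hat k_i)=k_i^t=k_i^{t+1}\}.
$$

Then $\mathbb E|W|\ge M(A_t-\rho)$. Given $\mathcal F_t$ and $W$, the true partition of $W$ at time $t+1$ is the one defined by $\hat k$. Call its blocks $W_k$. The parameters and noise at time $t+1$ are fresh, so the conditional law of $(\theta_i^{t+1})_{i\in W}$ has divergence $\sum_k\Gamma(|W_k|)$ from $Q$.

Conditioning on $W$ raises the expected divergence by $I(W;\theta^{t+1}\mid\mathcal F_t)\le M\log2$. Data processing and Jensen's inequality give

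$$
\mathbb E\,\mathrm{KL}(P_{\theta^{t+1}\mid\mathcal F_t}\|Q)\ge K\,\Gamma\big(m(A_t-\rho)_+\big)-M\log2.
$$

Sum over $t<n$, and use $A_t\ge A_n$ and (12):

$$
\frac{\mathcal D}{M\Lambda}\ge n\rho\,G\big((A_n-\rho)_+\big)-o(1). \tag{13}
$$

**Step 4: Revealing spells in order.** Take $b=1$ in Appendix A.1. Let $C_0,\dots,C_{2n}$ be the chain

$$
\mathcal P_0=B_{0,0}\subseteq B_{0,1}\subseteq\dots\subseteq B_{0,n}\subseteq B_{1,n}\subseteq\dots\subseteq B_{n,n}=\mathcal P_n.
$$

Write $x_r=x_{C_r}$. By Lemma A.1(a), $0\le x_r(t)-x_{r-1}(t)\le\rho$.

Order all spells that meet $[1,n]$ by the first $C_r$ containing their interval. Break ties by client index and time. This order is determined by $\mathcal F_0$. Let $Y_\omega$ be the data of spell $\omega$ during $[1,n]$, and let $k_\omega$ be its label. By the chain rule and convexity,

$$
\mathcal D\le\mathbb E\sum_\omega\mathrm{KL}\big(P_{Y_\omega\mid\mathcal F_0,\,Y_{<\omega},\,k_{<\omega}}\|Q\big). \tag{14}
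$$

Let $\varphi_l$ be the density, relative to $Q$, of the predictive law of $Y_\omega$ under label $l$. Let $j_{\omega,t}$ be the number of earlier spells with label $k_\omega$ that cover $t$. Given all spells and labels, $\imath_\omega=\log\varphi_{k_\omega}(Y_\omega)$ has mean

$$
h_\omega=\sum_{t\in\omega\cap[1,n]}\iota(j_{\omega,t})
$$

and variance at most $2h_\omega$.

A spell in $\mathcal P_0$ has a known label, and contributes $h_\omega$ to (14) in expectation. For any other spell, the predictive density is $K^{-1}\sum_l\varphi_l$. Given all spells and labels, different subgroups have independent data, and $\mathbb E\varphi_l(y)=1$ for each fixed $y$. Apply Jensen's inequality to the data of the subgroups $l\ne k_\omega$. The spell's contribution is at most the expectation of

$$
\log(1+e^{\imath_\omega}/K)\le\log2+(h_\omega-\Lambda)_++|\imath_\omega-h_\omega|. \tag{15}
$$

The sum of $h_\omega$ over the spells with label $k$ is $\sum_{t=1}^n\Gamma(|\mathcal S_k^t|)$. Its $L^2$ norm is $O(m\Lambda)$. There are at most $nM$ spells. By Cauchy–Schwarz, the first and last terms on the right of (15) total $O(M\sqrt\Lambda)$ in expectation.

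Call $k$ *regular* if, for all $t\le n$ and $r\le2n$, the number of its spells that lie in $C_r$ and cover $t$ is within $m^{2/3}$ of $mx_r(t)$. These counts are binomial, so $k$ is regular with probability $1-o(1)$. By the $L^2$ bound, irregular subgroups contribute $o(M\Lambda)$.

In a regular subgroup, (12) gives $h_\omega\le\Lambda(\Psi_n(I,C_r)+o(1))$ for a spell with interval $I\in C_r\setminus C_{r-1}$. The spells in $C_0$ together contribute $\rho m\Lambda(\sum_tG(x_0(t))+o(1))$. The expected number of spells with interval $I$, over all subgroups, is $Mw(I)$. Hence

$$
\frac{\mathcal D}{M\Lambda}\le\rho\sum_{t=1}^nG(x_0(t))+\sum_{r=1}^{2n}\ \sum_{I\in C_r\setminus C_{r-1}}w(I)\big(\Psi_n(I,C_r)-1\big)_++o(1). \tag{16}
$$

**Step 5: Evaluating the sum.** For $I\in C_r\setminus C_{r-1}$, put $d(I)=\Psi_n(I,C_r)-\Psi_n(I,C_{r-1})\ge0$. Telescoping in $r$ gives

$$
\sum_Iw(I)d(I)=\rho\sum_{t=1}^n\sum_{r=1}^{2n}\big(x_r(t)-x_{r-1}(t)\big)\big(g(x_r(t))-g(x_{r-1}(t))\big)\le n\rho^2\lambda.
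$$

For $r>n$, Lemma A.1(b) gives $\Psi_n(I,C_{r-1})\le1$. The positive part in (16) is then at most $d(I)$.

For $r\le n$, it gives $\Psi_n(I,C_r)\ge\Psi_r(I,C_r)\ge1$. The positive part then equals $\Psi_n(I,C_{r-1})-1+d(I)$. By convexity,

$$
\sum_{I\in C_r\setminus C_{r-1}}w(I)\Psi_n(I,C_{r-1})\le\rho\sum_{t=1}^n\big[G(x_r(t))-G(x_{r-1}(t))\big].
$$

Adding these bounds and using Lemma A.1(c),

$$
\frac{\mathcal D}{M\Lambda}\le f(n)+n\rho^2\lambda+o(1)\le n\rho\Phi_1+1+n\rho^2\lambda+o(1).
$$

With (13) and $n\ge1/(\lambda\rho^2)$, this gives

$$
G\big((A_n-\rho)_+\big)\le G(x^\star)+2\lambda\rho+o(1).
$$

By (5), $A_n\le x^\star+\rho+2\sqrt\rho+o(1)$. This proves the first claim.

**Step 6: The worst case.** If $\epsilon_M\gg\sqrt{\Lambda/q}$, Bernstein's inequality and a union bound show that the Gaussian parameters of one step satisfy the inequality in Assumption 2.3 with probability $1-o(1)$. Condition the parameters of every step on this event.

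They remain i.i.d. over time, so Step 1 still applies. The law of $n$ steps changes by $o(1)$ in total variation, so the bound on $A_n$ is unchanged. The worst-case accuracy is at most the average under this prior. □

### A.4. Proof of Theorem 4.5

Let $\Theta$ be the signal array, with one row per client and one column per time and coordinate. For a signal observed in independent standard Gaussian noise, Theorem 2.2 of Schramm & Wein (2022) states that every polynomial of degree at most $D$ satisfies

$$
\mathbb E(P-\chi)^2\ge\mathbb E\chi^2-\sum_{n=0}^D\frac1{n!}\sum_{p_1,\dots,p_n}\mathrm{Cum}(\chi,\Theta_{p_1},\dots,\Theta_{p_n})^2. \tag{17}
$$

Here the $p_i$ range over entries of the array, and Cum denotes the joint cumulant. We have $\mathbb E\chi^2=1/K$, and the term $n=0$ equals $K^{-2}$.

Given the labels, $\Theta$ is a centered Gaussian array. By the law of total cumulance, the terms with odd $n$ vanish. For $n=2j$, the cumulant is a sum over pairings of entries within columns. Each pairing contributes $(s/q)^j\,\mathrm{Cum}(\chi,\chi_1,\dots,\chi_j)$. Here $\chi_h$ indicates that the two clients of pair $h$ share a label at the time of their column.

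Apply Minkowski's inequality over pairings, and use $((2j-1)!!)^2\le(2j)!$. The term $n=2j$ of (17) is at most

$$
(Ts^2/q)^j\max_{\text{times}}\ \sum_{i_1,\dots,i_{2j}}\mathrm{Cum}(\chi,\chi_1,\dots,\chi_j)^2. \tag{18}
$$

View the $j+1$ indicators as the edges of a multigraph on $v$ clients, including clients 1 and 2. The cumulant vanishes if the graph is disconnected or has a loop. It also vanishes if some vertex has degree one, because that edge's indicator is independent of all the others. We may therefore assume that the graph is connected and that $2\le v\le j+1$.

A product of indicators whose edges contain a forest with $r$ edges has mean at most $K^{-r}$, as one sees by removing leaves. For any partition of the edges, the spanning forests of the parts have at least $v-1$ edges in total. The moment formula for cumulants thus gives

$$
|\mathrm{Cum}(\chi,\chi_1,\dots,\chi_j)|\le(j+1)^{j+1}K^{-(v-1)}.
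$$

There are at most $M^{v-2}(j+1)^{2j}$ tuples for each $v$. Since $j+1\le2j\le D$, the quantity (18) is at most

$$
K^{-2}\,j\,(j+1)^{4j+2}\big[(Ts^2/q)\max(1,M/K^2)\big]^j\le K^{-2}\zeta^j.
$$

The sum in (17) is therefore at most $K^{-2}\sum_{j\ge0}\zeta^j\le2K^{-2}$. □

## B. Complexity Comparison

Each client uploads one vector in $\mathbb R^q$ per time step. The server stores the last $4N$ steps and, for fixed $N$, uses $O(MKq)$ operations per step. This cost does not grow with the horizon. Forming all pairwise distances, as AdaGrP does, takes $O(M^2q)$ operations per communication round.

## C. Limitation Discussion

- **Model:** We assume equally likely subgroups, nearly orthogonal parameters of nearly equal norm, and fresh isotropic noise. General geometry, persistent random effects and the birth of new subgroups are not covered.
- **Order of Limits:** The theorems fix the renewal law and let $M\to\infty$. The bounds meet only as $\rho\to0$ afterwards. We give no explicit bound on $N_0$ and report no experiments.
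- **Warm Start:** The initial structure must be supplied, for instance by one time step in which the subgroups are well separated.
- **Hardness:** Theorem 4.5 concerns low-degree polynomials. It is evidence against efficient recovery from scratch, not a lower bound for all polynomial-time algorithms.
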